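\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The exact price of local conditioning in PAC-efficient reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router answers $T$ prompts with either a fast model or an expert, and must keep the error fraction at most $\alpha$ on every set of a given family, without assumptions on the prompts or the models.
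We determine how small these sets can be before the savings disappear.
For nearest-neighbor neighborhoods of size $c\log T$ in an arbitrary metric, and a fast model that rarely fails, we find the exact minimax expert usage for every $c$.
It equals $1-\alpha$, the cost of routing blindly, until $c$ reaches the reciprocal of the binary entropy of $\alpha$, and then falls to zero along an explicit curve.
Above the logarithmic scale we allow any failure rate and any $K$ overlapping sets of size at least $m$.
A single router then makes at most $(1-\beta)/\{4(\alpha-\beta)\}$ times as many expert calls as a clairvoyant working at any level $\beta<\alpha$, plus $O(T\{\log(KT)/(\alpha m)\}^{1/3})$ calls, calibration included.
Both the constant and the rate are optimal.
If an uncertainty score ranks the probabilities of independent failures correctly, the same construction is asymptotically optimal among all valid routers.
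\end{abstract}

\section{Introduction}

Routing lowers the cost of large language model reasoning by giving some prompts to a fast model and the others to an expensive expert~\citep{ong}.
Probably approximately correct (PAC) reasoning~\citep{zengpac} and PAC labeling~\citep{candes} add a distribution-free bound on the average loss.
An average can hide a class of prompts that is served badly, so one would like the bound to hold near every prompt.
This raises a quantitative question: how local can the guarantee be, and what does each degree of locality cost in expert calls?

\citet{zengjing} describe the two ends of the scale, in analogy with conditional predictive inference~\citep{barber}.
A pointwise guarantee requires an expert call with probability $1-\alpha$ wherever the fast model fails.
A guarantee on large sets from a VC class can be met by a threshold router, whose usage approaches that of a particular threshold oracle under margin conditions.
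Their note leaves open shrinking and nearest-neighbor neighborhoods and routers other than thresholds, and it makes no claim of global optimality.
Later work treats partitions~\citep{huang}, group-conditional conformal risk control~\citep{aldirawi}, and online control of aggregate errors when only expert calls give feedback~\citep{yu,kiyani}.
To our knowledge, neither the location of the boundary between the two ends nor the optimal cost of protecting small overlapping sets has been determined.

We answer both questions for a workload of $T$ prompts, counting every expert call.
First, we locate the {\bf boundary} at neighborhoods of $\log T/H(\alpha)$ prompts, where $H$ is the binary entropy.
Below it, no router improves on blind randomization in the worst case, even if the fast model is right on almost every prompt.
Above it, we compute the exact usage that is necessary and sufficient when failures are rare.
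The answer does not depend on the dimension of the prompt space.
Second, for larger sets and arbitrary failure rates, we construct a {\bf price router} that competes with the best of all routing rules, including rules that know where the fast model fails.
We show that its competitive ratio and its remainder term are optimal.
It also matches the threshold oracle of \citet{zengjing} without margin conditions, and can be cheaper than that oracle by an unbounded factor.
Complete proofs are in the Supplementary Material.

Several of our tools are classical.
Sampling a lot and inspecting all of it if the sample is poor goes back to \citet{dodge}; our difficulty is that the lots overlap arbitrarily.
The router at the boundary uses the updates of Winnow~\citep{littlestone}.
The price router combines exponential prices on constraints~\citep{awerbuch}, random-order primal--dual analysis~\citep{agrawal}, and exponential weights on an importance-weighted Lagrangian~\citep{auer,immorlica}.
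Exponential weights over groups also underlie multivalid prediction with full feedback~\citep{bastani}.
Cube-root rates are familiar from label-efficient prediction~\citep{cesa}, and comparison with a more constrained clairvoyant from online algorithms~\citep{sleator}.

\section{PAC routing on a workload}
\label{sec:setup}

Fix an expert $f$, a fast model $\tilde f$, a loss $\ell$ and a tolerance $\epsilon$.
A workload is a list of prompts $x_1,\dots,x_T$ with $T\ge3$, which we identify with $[T]=\{1,\dots,T\}$.
Put
\[
L_i=\ind\{\ell(\tilde f(x_i),f(x_i))>\epsilon\},\qquad |L|=\sum_{i=1}^T L_i,
\]
and call prompt $i$ a \emph{failure} if $L_i=1$.
The router sees the prompts, the fast answers and any scores computed from them.
The expert is a black box, so every $L\in\{0,1\}^T$ is possible.

The router calls the expert on prompts of its choice, adaptively and with randomization.
A call on $i$ reveals $L_i$ and replaces the fast answer by the expert's.
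Let $\cC$ be the set of prompts called by the time the router stops.
An \emph{error} is a failure outside $\cC$, and the \emph{expert usage} is $|\cC|/T$.

\begin{definition}[Conditional PAC efficiency on a workload]
\label{def:valid}
Let $\alpha,\gamma\in(0,1)$ and let $\fX$ be a nonempty family of subsets of $[T]$.
A set $A\in\fX$ is \emph{violated} if $\sum_{i\in A\setminus\cC}L_i>\alpha|A|$.
A router is \emph{valid} if, for every $L\in\{0,1\}^T$,
\[
\Prob(\text{some }A\in\fX\text{ is violated})\le\gamma .
\]
\end{definition}

\begin{remark}
If all sets have at least $m$ elements, this is the restricted conditional requirement of \citet{zengjing} for the uniform distribution on the workload, with mass threshold $\delta=m/T$.
The protocol differs from theirs: there is no separate calibration sample, and the router learns only from calls that it pays for.
The guarantee holds for each workload, so the prompts need not be independent and $\fX$ may be built from them.
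\end{remark}

\begin{definition}[Local family]
A family is \emph{local at level $m$} if all its sets have at least $m$ elements and it has at most $T$ sets of each size.
\end{definition}

The main example consists of the $k$ nearest prompts to $x_i$, for all $i\in[T]$ and all $k\ge m$, under any dissimilarity and any rule for ties.
Partitions into groups of size at least $m$ are also local at level $m$.

\section{The boundary of local conditional PAC efficiency}
\label{sec:boundary}

Let $H(a)=-a\log a-(1-a)\log(1-a)$, with natural logarithms, and define
\[
J(u)=H(\alpha)-(1-u)\,H\Bigl(\frac{\alpha}{1-u}\Bigr),\qquad 0\le u\le1-\alpha .
\]
Since $J'(u)=-\log\{1-\alpha/(1-u)\}>0$, the function $J$ increases from $0$ to $H(\alpha)$.
Set
\begin{equation}
U(c)=
\begin{cases}
1-\alpha, & 0<c\le 1/H(\alpha),\\
J^{-1}(1/c), & c>1/H(\alpha).
\end{cases}
\label{eq:curve}
\end{equation}

\begin{theorem}[Exact price of local conditioning]
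\label{thm:curve}
Fix $\alpha,\gamma\in(0,1)$ and $c>0$, and let $T\to\infty$ with $m/\log T\to c$.
\begin{enumerate}
\item[(a)] For every $u>U(c)$ there is a constant $B=B(\alpha,c,u)$ such that, for all large $T$, every local family at level $m$ has a valid router with
\[
\Prob\bigl(|\cC|\le uT+B|L|\bigr)=1-o(1),
\]
uniformly in the family and in $L$.
\item[(b)] Suppose that $\fX$ contains disjoint sets of size $m$ that cover $T-o(T)$ prompts.
For every $u<U(c)$ and every valid router, there is an $L$ with $|L|\le 2T/\log T$ such that
\[
\Prob\bigl(|\cC|\ge uT\bigr)\ge1-\gamma-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) applies to partitions into sets of size $m$, and to the nearest-neighbor family of equally spaced points on a line.
Thus $U(c)$ is the minimax usage attainable with probability tending to one, over local families and failure vectors with $|L|=o(T)$.
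Up to $m=\log T/H(\alpha)$ it equals the pointwise cost $1-\alpha$, although almost all fast answers are acceptable.
For $\alpha=0.1$, it stays at $0.9$ until $c\approx3.08$, reaches $0.5$ at $c\approx13.4$, and reaches $0.1$ at $c\approx90$.
\end{remark}

For disjoint sets, one can sample each set and call all of it when the sample contains many failures.
With overlap this can be very expensive, because a few failures may be shared by sets that cover the whole workload.
The router in part (a) avoids this cost as follows.
It has parameters $0<v'<v<1$ and $M\ge2$.
\begin{enumerate}
\item Give each $A\in\fX$ the weight $T^{-2}$, and draw independent coins $\xi_i\sim\mathrm{Bernoulli}(v)$.
\item For $i=1,\dots,T$, add up the weights of the sets containing $i$.
If the sum is at least $1$, make a \emph{forced} call on $i$ and halve those weights.
Otherwise call $i$ if $\xi_i=1$, and if this reveals a failure, multiply those weights by $M$.
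\item Call all remaining prompts of every set $A$ with $\sum_{i\in A}\xi_i<v'|A|$.
\end{enumerate}

\section{Conditional PAC routing above the boundary}
\label{sec:price}

We now consider larger sets and drop the assumption that failures are rare.
Throughout this section $\alpha\le1/2$, and $\fX$ is any family of $K$ sets, each of size at least $m$.
Put $\kappa=\log(KT/\gamma)$, and choose an audit rate $\rho$ with
\begin{equation}
0<\rho\le 1/10,\qquad \alpha\rho^3m\ge8\kappa .
\label{eq:rho}
\end{equation}

Each set will carry a weight, and the \emph{price} of a prompt is the total weight of the sets containing it.
A \emph{rule} is a function $\pi(i,W)\in[0,1]$ that gives the probability of calling prompt $i$ at price $W$.
It is \emph{static} if it ignores $W$, and we then write $\pi_i$.
The user supplies a library $\Pi$ of $N$ rules that contains the zero rule; the choice $\Pi=\{0\}$ is allowed.
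Define
\[
\phi_\theta(W)=\min\{1,\theta W\}\,\ind\{W\ge1\},\qquad
\Theta=\{j\rho\alpha: j=0,1,\dots,\lceil1/\rho\rceil\}.
\]
Let $\cQ$ consist of the constant rule $1$ and the rules $\pi+(1-\pi)\phi_\theta$ for $\pi\in\Pi$ and $\theta\in\Theta$.

The {\bf price router} visits the prompts in a uniformly random order $i_1,\dots,i_T$.
It starts from weights $w_{A,1}=w_0=\rho/K$ and the uniform distribution $\nu_1$ on $\cQ$.
At step $t$ it computes
\begin{equation}
\begin{aligned}
W_t&=\sum_{A\ni i_t}w_{A,t},&
\bar q_t&=\sum_{q\in\cQ}\nu_t(q)\,q_t,\quad\text{where }q_t=q(i_t,W_t),\\
b_t&=\min\{1,\rho(1+\alpha W_t)\},\qquad&
g_t&=b_t+(1-b_t)\bar q_t,
\end{aligned}
\label{eq:prob}
\end{equation}
and calls the expert with probability $g_t$.
Let $\hat L_t=L_{i_t}/g_t$ if it does so and $\hat L_t=0$ otherwise, and put
\[
\hat e_t=(1-g_t)\hat L_t,\qquad
\hat\psi_t(q)=q_t+(1-q_t)(1-b_t)W_t\hat L_t .
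\]
With $\alpha_0=(1-4\rho)\alpha$, the updates are
\begin{equation}
\begin{aligned}
w_{A,t+1}&=\max\bigl\{w_0,\ w_{A,t}\,[1+\rho^2(\hat e_t-\alpha_0)]\bigr\}\quad\text{for }A\ni i_t,\\
\nu_{t+1}(q)&\propto\nu_t(q)\exp\{-\alpha\rho^2\hat\psi_t(q)\}.
\end{aligned}
\label{eq:update}
\end{equation}
Weights of sets not containing $i_t$ are unchanged.

\begin{theorem}[Conditional validity of the price router]
\label{thm:valid}
Under \eqref{eq:rho}, the router \eqref{eq:prob}--\eqref{eq:update} is valid, whatever the library.
\end{theorem}

We measure usage against a clairvoyant who knows $L$, starts from a static rule $\pi$, and repairs individual failures until every set meets a level $\beta\in[0,\alpha]$.
Allowing fractional repairs, the least number needed is
\begin{equation}
\OPT_\beta(\pi)=\min\Bigl\{\sum_i o_i:\ 0\le o_i\le(1-\pi_i)L_i,\quad
\sum_{i\in A}\{(1-\pi_i)L_i-o_i\}\le\beta|A|\ \ \forall A\in\fX\Bigr\}.
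\label{eq:opt}
\end{equation}
In particular, $\OPT_\beta=\OPT_\beta(0)$ is at most the size of any set of calls that achieves level $\beta$.
Define
\[
R_\beta=\frac{1-\beta}{4(\alpha-\beta)},\qquad
\Delta=23\rho T+\frac{7\log(2N/\rho)}{\alpha\rho^2},
\]
with $R_\alpha=\infty$ and $\infty\cdot0=0$.

\begin{theorem}[Expert usage against a clairvoyant]
\label{thm:usage}
Under \eqref{eq:rho}, for every $L$, every static $\pi\in\Pi$ and every $\beta\in[0,\alpha]$, the price router satisfies
\[
\E|\cC|\le\sum_{i=1}^T\pi_i+R_\beta\,\OPT_\beta(\pi)+\Delta .
\]
\end{theorem}

\begin{remark}
With $\beta=\alpha$, the router is within $\Delta$ of every static library rule that meets level $\alpha$ in expectation on this workload.
These rules need not be thresholds.
With $\pi=0$, it is within the factor $R_\beta$ of the best of all routing rules at level $\beta$, and needs no score.
With $\pi=0$ and $\beta=0$, it makes at most $|L|/(4\alpha)+\Delta$ calls, however the sets overlap.
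\end{remark}

\begin{theorem}[Optimality of the constant and the rate]
\label{thm:lower}
Fix $\alpha\in(0,1/2]$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $0\le\beta<\alpha$ and $0\le R<(1-\gamma)R_\beta$.
There are families with $T\to\infty$, bounded $K$ and $m=\Omega(T)$ on which every valid router has, for some $L$,
\[
\E|\cC|\ge R\cdot\OPT_\beta+\Omega(T).
\]
\item[(b)] Let $\fX$ be a partition into sets of size $m$, where $m/\log T\to\infty$ and $m\le T^{1/4}$.
For large $T$, every valid router has, for some $L$,
\[
\E|\cC|\ge\inf_{\beta\in[0,\alpha]}R_\beta\,\OPT_\beta+\frac{1-\gamma}{20}\,T\Bigl(\frac{\log T}{\alpha m}\Bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $1-\gamma$ in part (a) leaves no gap.
A router may make no calls with probability $\gamma'<\gamma$, and otherwise run the price router with confidence parameter $\gamma-\gamma'$.
The rate in part (b) is attained in Corollary~\ref{cor:rate}.
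\end{remark}

\subsection{Nearest-neighbor and VC special cases}

\begin{corollary}[Routing at the optimal rate]
\label{cor:rate}
For every family and every library with $\log N\le\kappa T/m$, there is a valid router for which the bound of Theorem~\ref{thm:usage} holds with $\Delta$ replaced by
\[
50\,T\Bigl(\frac{\log(KT/\gamma)}{\alpha m}\Bigr)^{1/3}.
\]
\end{corollary}

\begin{remark}
A local family has $K\le T^2$.
Hence, for fixed $\alpha$ and $\gamma$, all neighborhoods of all prompts can be protected with remainder $o(T)$ as soon as $m/\log T\to\infty$.
No condition on dimension, density or smoothness is needed, and Theorem~\ref{thm:curve} shows that $m=O(\log T)$ does not suffice.
A class of VC dimension $d\ge1$ has at most $(T+1)^d$ traces on the workload~\citep{sauer}, so the corresponding sufficient condition is $m/(d\log T)\to\infty$.
\end{remark}

\subsection{Score-based routers and global optimality}

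Let $s_1,\dots,s_T$ be uncertainty scores.
For each $A\in\fX$, let $\tau_A$ be the largest threshold, possibly infinite, for which at most $\alpha|A|$ failures in $A$ have a score strictly below it.
The oracle of \citet{zengjing}, applied to the workload, calls every prompt of
\[
\cC^\star=\bigcup_{A\in\fX}\{i\in A:s_i\ge\tau_A\}.
\]

\begin{corollary}[Routing with a score]
\label{cor:score}
There is a universal constant $C$ such that, for every family and all scores, one valid router has both of the following properties, with $\Delta'=CT\{\kappa/(\alpha^2m)\}^{1/4}$.
\begin{enumerate}
\item[(a)] For every $L$, $\E|\cC|\le\min\{|\cC^\star|,\ \inf_\beta R_\beta\OPT_\beta\}+\Delta'$.
\item[(b)] Suppose that the $L_i$ are independent and that $\Prob(L_i=1)$ is an unknown nondecreasing function of $s_i$.
If $\cC'$ is the call set of any valid router, even one that knows this function, then $\E|\cC|\le\E|\cC'|+\Delta'+\gamma T/\alpha$.
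\end{enumerate}
\end{corollary}

\begin{remark}
Part (b) gives asymptotic optimality among all valid routers when $\alpha$ is fixed, $\gamma\to0$ and $\kappa=o(m)$.
In part (a), the gain over the threshold oracle can be unbounded.
Let $\alpha<1/2$, let the score be constant, and let each set consist of $m$ failures common to all sets and $m$ nonfailures of its own, so that $T=(K+1)m$.
Then $\cC^\star=[T]$, whereas $\E|\cC|\le m/(4\alpha)+\Delta'=o(T)$ if $\log T\ll m\ll T$.
The library used for this corollary is large, and we make no claim about its running time.
\end{remark}

\section{Conclusion}

On a workload of $T$ prompts, the transition from pointwise to setwise behavior takes place at neighborhoods of logarithmic size.
When failures are rare, the curve \eqref{eq:curve} describes it exactly.
For larger sets, prices give conditional validity at the optimal multiple of the clairvoyant cost, for any failure rate and any pattern of overlap.
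We have not determined the exact usage when $m/\log T$ and $|L|/T$ both tend to positive constants.
Our guarantees concern the answers delivered on the workload, and do not cover a rule frozen for use on later prompts.

\section*{Supplementary Material}

The lower bounds use the following fact.
Suppose that $L$ is random with independent blocks.
Given the router's random seed and its complete record of calls and answers, the blocks remain independent, and each has its prior law conditioned on its own revealed entries.
Indeed, for a fixed seed, a possible record occurs exactly when $L$ agrees with the answers in it.

\subsection*{A.\quad Proof of Theorem~\ref{thm:curve}}

\paragraph{Part (a).}
We may assume $u\le1$.
Choose $v\in(U(c),u)$, with $v<1-\alpha$ if $U(c)<1-\alpha$.
Constants $v'\in(U(c),v)$ and $\eta\in(0,v')$ will be specified below.
Given $\eta$, choose the constant $M$ so that, for large $T$,
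\begin{equation}
1+\frac{2\log T+k\log2}{\log M}\le\eta k\qquad\text{for all }k\ge m .
\label{eq:M}
\end{equation}

We first count calls.
The total weight starts at no more than $1$.
A forced call lowers it by at least $1/2$, and a multiplication raises it by less than $M$.
So there are at most $2+2M|L|$ forced calls.
The other calls in step 2 number at most $\sum_i\xi_i$.
By Hoeffding's inequality, the sets selected in step 3 have expected total size at most
\[
T\sum_{k\ge m}k\,e^{-2(v-v')^2k}=o(T).
\]
The last two counts do not depend on $L$.
The law of large numbers and Markov's inequality give the usage bound with $B=2M$.

We turn to validity.
If $U(c)=1-\alpha$, then $v'>1-\alpha$, and every set $A$ ends with fewer than $\alpha|A|$ uncalled prompts.
Any choice of $v'$ and $\eta$ then works.

Otherwise $J(v)>1/c$.
Fix $A\in\fX$ of size $k$.
Call a prompt \emph{live} if it is a failure and is not forced.
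Whether $i$ is live is determined by $L$ and $\xi_1,\dots,\xi_{i-1}$.
Within $A$, let $y$ and $e$ count the live prompts with $\xi_i=1$ and $\xi_i=0$, respectively, and let $z$ count the other prompts with $\xi_i=1$.
The weight of $A$ never exceeds $M$, and its final value is at least $T^{-2}M^y2^{-k}$.
By \eqref{eq:M}, $y\le\eta k$.

Put $\bar v=v/(1-\alpha)<1$ and
\[
\Lambda=\Bigl(\frac\eta v\Bigr)^{y}\Bigl(\frac{1-\eta}{1-v}\Bigr)^{e}
\Bigl(\frac{\bar v}{v}\Bigr)^{z}\Bigl(\frac{1-\bar v}{1-v}\Bigr)^{k-y-e-z}.
\]
This is a product of one factor for each $i\in A$, and each factor has mean $1$ given the earlier coins.
Thus $\E\Lambda=1$.
If $A$ is violated, then $e>\alpha k$.
Also $y+z\ge v'k$, since $A$ was not selected in step 3.
The first and last bases in $\Lambda$ are below $1$ and the other two are above $1$, so a violation implies $\Lambda\ge\exp(kJ_1)$, where
\[
J_1=\eta\log\frac\eta v+\alpha\log\frac{1-\eta}{1-v}+(v'-\eta)\log\frac{\bar v}{v}+(1-\alpha-v')\log\frac{1-\bar v}{1-v}.
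\]
As $\eta\downarrow0$ and $v'\uparrow v$, this tends to
\[
(1-\alpha-v)\log(1-\alpha-v)-(1-v)\log(1-v)-(1-\alpha)\log(1-\alpha)=J(v).
\]
Fix $\eta$ and $v'$ so that $J_1>1/c$.
By Markov's inequality and a union bound, the probability of any violation is at most $T\sum_{k\ge m}\exp(-kJ_1)=T^{1-cJ_1+o(1)}$.
This is below $\gamma$ for large $T$.

\paragraph{Part (b).}
We may assume $u\ge0$.
Let $n=(1-o(1))T/m$ be the number of disjoint sets.
Fix $u'\in(u,U(c))$, and put $j=\lfloor\alpha m\rfloor+1$ and $\tau=1/\log T$.
Independently declare each of these sets \emph{spoiled} with probability $\tau$.
Place failures on a uniformly random $j$-subset of each spoiled set, and nowhere else.

When the router stops, call one of the $n$ sets \emph{exposed} if it has received at most $u'm$ calls and none of them revealed a failure.
By Bayes' rule and Stirling's formula, the posterior probability that an exposed set is spoiled is at least
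\[
\tau\binom{m-\lfloor u'm\rfloor}{j}\Big/\binom mj=\tau\,e^{-mJ(u')+o(m)}=T^{-cJ(u')+o(1)}.
\]
A spoiled exposed set is violated.
Since $cJ(u')<1$ and $\tau n=T^{1-o(1)}$, posterior independence shows that the probability of at least $\tau n$ exposed sets and no violation is $o(1)$.
With probability $1-o(1)$, at most $2\tau n$ sets are spoiled.
By validity, with probability at least $1-\gamma-o(1)$ we therefore have both $|L|\le2\tau T$ and
\[
|\cC|\ge(1-3\tau)\,n\,u'm\ge uT .
\]
Averaging over $L$ gives the required vector.\qed

\subsection*{B.\quad Proof of Theorem~\ref{thm:valid}}

Since $g_t\ge\rho$, we have $0\le\hat e_t\le1/\rho$.
A weight can increase only if $g_t<1$, which requires $W_t<1/(\rho\alpha)$, and it then grows by a factor of at most $1+\rho$.
Using \eqref{eq:rho}, $\kappa\ge1$ and $m\le T$, we obtain
\begin{equation}
w_{A,t}\le\frac2{\rho\alpha}\le\rho T=KTw_0 .
\label{eq:cap}
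\end{equation}
Let $E_A$ be the number of errors in $A$, and let $\hat E_A=\sum_{t:i_t\in A}\hat e_t$.
For $y=\rho^2(\hat e_t-\alpha_0)$ we have
\[
\log(1+y)\ge y-y^2\ge\rho^2\{(1-\rho)\hat e_t-(1+\rho)\alpha_0\}.
\]
Summing over the visits to $A$ and using \eqref{eq:cap} gives
\begin{equation}
(1-\rho)\hat E_A\le(1+\rho)\alpha_0|A|+\kappa/\rho^2 .
\label{eq:est}
\end{equation}

Next we show that $\E\exp[\rho^2\{(1-\rho)E_A-\hat E_A\}]\le1$.
Only visits to failures in $A$ contribute.
At such a visit, with $g=g_t\ge\rho$, the corresponding factor has conditional mean
\[
(1-g)e^{(1-\rho)\rho^2}+g\,e^{-\rho^2(1-g)/g}\le1+(1-g)\bigl(-\rho^3+\rho^4+\rho^3/2\bigr)\le1 .
\]
Here we used $e^x\le1+x+x^2$ and $e^{-x}\le1-x+x^2/2$ for $x\in[0,1]$.
By Markov's inequality, with probability at least $1-Ke^{-\kappa}\ge1-\gamma$, every $A$ satisfies $(1-\rho)E_A\le\hat E_A+\kappa/\rho^2$.
On this event, \eqref{eq:est} and \eqref{eq:rho} give
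\[
(1-\rho)^2E_A\le(1-3\rho)\alpha|A|+2\kappa/\rho^2\le(1-2\rho)\alpha|A|,
\]
and hence $E_A\le\alpha|A|$.\qed

\subsection*{C.\quad Proof of Theorem~\ref{thm:usage}}

Write $\sum'$ for a sum over the steps $t$ with $T-t+1\ge\rho T$.
It omits fewer than $\rho T$ final steps.
Define
\[
\psi_t(q)=q_t+(1-q_t)W_tL_{i_t}.
\]

\begin{lemma}[Reduction to priced errors]
\label{lem:master}
For every $L$ and every $q\in\cQ$,
\[
\E|\cC|\le\E\sum\nolimits'\{\psi_t(q)-(1+2\rho)\alpha W_t\}+\Delta-\rho T .
\]
\end{lemma}

\begin{proof}
Put $Q=\sum'\bar q_t$, $S=\sum'W_t\hat e_t$ and $V=\alpha\sum'W_t$.
Let $\Psi(q)=\sum'\psi_t(q)$ and $\hat\Psi(q)=\sum'\hat\psi_t(q)$.
Since $w_{A,t}\ge w_0$, each updated weight satisfies
\[
w_{A,t+1}-w_{A,t}\le\rho^2w_{A,t}(\hat e_t-\alpha_0)+\rho^2\alpha_0w_0 .
\]
Sum over sets and steps.
No weight ends below its initial value, and $Kw_0=\rho$, so
\begin{equation}
(1-4\rho)V\le S+\rho T .
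\label{eq:dual}
\end{equation}

Let $\lambda=\alpha\rho^2$.
If $b_t<1$, then $W_t/g_t\le1/(\rho\alpha)$.
Hence $0\le\lambda\hat\psi_t(q)\le\rho$ at every step.
Also $\sum_q\nu_t(q)\hat\psi_t(q)=\bar q_t+W_t\hat e_t$.
Using $e^{-x}\le1-(1-\rho)x$ on $[0,\rho]$, we get
\[
\frac{e^{-\lambda\hat\Psi(q)}}{|\cQ|}\le\frac1{|\cQ|}\sum_{q'\in\cQ}e^{-\lambda\hat\Psi(q')}\le e^{-(1-\rho)\lambda(Q+S)} ,
\]
because the middle term is the product of the normalizing constants in \eqref{eq:update}.
Take logarithms and multiply by $1-\rho$ to obtain
\begin{equation}
(1-2\rho)(Q+S)\le\Psi(q)+Y,\qquad
Y=\frac{\log|\cQ|}\lambda+\max_{q'\in\cQ}\bigl[(1-\rho)\hat\Psi(q')-\Psi(q')\bigr]_+ .
\label{eq:primal}
\end{equation}
Given the past and $i_t$, the mean of $\hat\psi_t(q')$ is at most $\psi_t(q')$.
Since $e^{(1-\rho)x}\le1+x$ on $[0,\rho]$, it follows that $\E\exp[\lambda\{(1-\rho)\hat\Psi(q')-\Psi(q')\}]\le1$.
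Jensen's inequality and $|\cQ|+1\le2N/\rho$ now give $\E Y\le2\log(2N/\rho)/\lambda$.

Let $Z=T+Y$.
Taking $q\equiv1$ in \eqref{eq:primal} gives $Q+S\le1.25Z$, and then \eqref{eq:dual} gives $V\le2.25Z$.
We have $\sum'g_t\le Q+\rho T+\rho V$, so \eqref{eq:dual} and \eqref{eq:primal} imply
\begin{align*}
\sum\nolimits'g_t&\le\Psi(q)-(1+2\rho)V+Y+2\rho T+2\rho(Q+S)+7\rho V\\
&\le\Psi(q)-(1+2\rho)V+Y+21\rho Z .
\end{align*}
Take expectations and add $\rho T$ for the omitted steps.
The remainder is at most $22\rho T+3.1\,\E Y\le\Delta-\rho T$.
\end{proof}

\begin{lemma}[Random order]
\label{lem:order}
Let $\beta\in[0,\alpha]$, and let $r\in[0,1]^T$ be a fixed vector with $\sum_{i\in A}r_i\le\beta|A|$ for all $A\in\fX$.
Then $\E\sum'W_t(r_{i_t}-\beta-\rho\alpha)\le\rho T$.
\end{lemma}

\begin{proof}
Fix $A$ and put $z_i=\ind\{i\in A\}(r_i-\beta-\rho\alpha)$.
Then $|z_i|\le1$, $\sum_iz_i\le-\rho\alpha|A|$ and $\sum_iz_i^2\le2\alpha|A|$.
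Consequently
\[
\frac1T\sum_ie^{\rho z_i/4}\le1-\frac{\rho^2\alpha m}{8T}.
\]
Let $\bar z_{A,t}$ be the average of $z$ over the $n=T-t+1\ge\rho T$ prompts not visited before step $t$.
These prompts form a uniformly random $n$-subset.
The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \citep[Theorem~4]{hoeffding}.
Therefore
\[
\Prob(\bar z_{A,t}>0)\le e^{-\alpha\rho^3m/8}\le\frac1{KT}.
\]
Given the past, $i_t$ is uniform on the unvisited prompts and the weights are known.
The expectation in the lemma thus equals $\sum'\sum_A\E[w_{A,t}\bar z_{A,t}]$.
By \eqref{eq:cap}, each of these at most $KT$ terms is at most $\rho T/(KT)$.
\end{proof}

The next inequality compares a rule that sees only the price with a clairvoyant who sees the label.
It is the source of the constant $R_\beta$.

\begin{lemma}[Pointwise comparison]
\label{lem:point}
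Let $\theta\in(0,1)$, $W\ge0$, $\pi\in[0,1]$ and $l\in\{0,1\}$.
Suppose that $(1-\pi)l=o+r$ with $o,r\ge0$.
Then $q=\pi+(1-\pi)\phi_\theta(W)$ satisfies
\[
q+(1-q)Wl\le\pi+\frac o{4\theta}+W\{\theta+(1-\theta)r\}.
\]
The same holds for $\theta=0$ and $o=0$, with the middle term read as zero.
\end{lemma}

\begin{proof}
The case $\theta=0$ is an identity.
Otherwise write $\phi=\phi_\theta(W)\le\theta W$ and $a=\phi+(1-\phi)W$.
Since $\phi=0$ for $W<1$, we have $a\le W$.
We also have $a\le\theta W+1/(4\theta)$.
For $W\ge1$ this follows from $W(1-\theta W)_+\le1/(4\theta)$, and for $W<1$ from $1-\theta\le1/(4\theta)$.
Now
\[
q+(1-q)Wl=\pi+(1-\pi)(1-l)\phi+oa+ra .
\]
Apply the second bound on $a$ to $oa$ and the first to $ra$, and use $(1-\pi)(1-l)+o\le1-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:usage}]
Let $o$ attain \eqref{eq:opt}, and put $r_i=(1-\pi_i)L_i-o_i$.
If $\beta=\alpha$, we may assume $o=0$.
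Let $\theta=(\alpha-\beta)/(1-\beta)\in[0,\alpha]$, so that $R_\beta=1/(4\theta)$ and $\theta+(1-\theta)\beta=\alpha$.
Let $\theta'$ be the least element of $\Theta$ with $\theta'\ge\theta$; then $\theta'\le\theta+\rho\alpha$.
For $q=\pi+(1-\pi)\phi_{\theta'}$, Lemma~\ref{lem:point} gives
\[
\psi_t(q)\le\pi_{i_t}+R_\beta o_{i_t}+W_t\{\alpha+\rho\alpha+(1-\theta)(r_{i_t}-\beta)\}.
\]
Hence
\[
\psi_t(q)-(1+2\rho)\alpha W_t\le\pi_{i_t}+R_\beta o_{i_t}+(1-\theta)W_t(r_{i_t}-\beta-\rho\alpha).
\]
Sum over $t$ and apply Lemmas~\ref{lem:master} and~\ref{lem:order}.
\end{proof}

\subsection*{D.\quad Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Let $\theta=(\alpha-\beta)/(1-\beta)\le1/2$.
The workload consists of a core of $n$ prompts and $\lceil1/(2\theta)\rceil$ disjoint petals, each of $b=\lfloor\beta n/(1-\beta)\rfloor$ prompts.
Each set is the union of the core and one petal, and $T=\Theta(n)$.
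All petal prompts are failures, and the core labels are independent $\mathrm{Bernoulli}(2\theta)$.
Repairing the core failures achieves level $\beta$, so $\E\,\OPT_\beta\le2\theta n$.

Suppose that the router makes $c_0$ calls in the core and $c_j$ calls in petal $j$.
Write the number of errors in the core as $2\theta(n-c_0)+D$.
Then $D$ is the sum of $L_i-2\theta$ over the core minus the same sum over the called core prompts.
The latter is a stopped martingale.
Both sums have second moment at most $n/4$, so $\E|D|\le\sqrt n$.
If no set is violated, then for every $j$,
\[
c_j\ge2\theta(n-c_0)+D+b-\alpha(n+b)\ge\theta(n-2c_0)-|D|-1 .
\]
On this event,
\[
|\cC|\ge c_0+\frac{\min_jc_j}{2\theta}\ge\frac n2-\frac{|D|+1}{2\theta}.
\]
Since $n/2=2\theta nR_\beta$, we conclude that
\[
\E\bigl[|\cC|-R\cdot\OPT_\beta\bigr]\ge2\theta n\{(1-\gamma)R_\beta-R\}-O(\sqrt n).
\]
Some fixed $L$ attains at least this average.

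\paragraph{Part (b).}
Let $n=T/m\ge m^3$, $\tau=n^{-1/4}$ and $\zeta=\{\log n/(400\alpha m)\}^{1/3}\to0$.
All estimates below are for large $T$.
Independently spoil each set with probability $\tau$.
Given these choices, draw independent labels with mean $p_1=(1+3\zeta)\alpha$ in spoiled sets and $p_0=(1-2\zeta)\alpha$ in the others.

Take $\beta=(1-\zeta)\alpha$.
By Chernoff's bound, an unspoiled set has more than $\beta m$ failures with probability at most $e^{-\alpha\zeta^2m/2}\le\tau$.
Thus $\E\,\OPT_\beta\le2\tau T$.
As $\tau\le m^{-3/4}=o(\zeta^2)$,
\begin{equation}
\E[R_\beta\OPT_\beta]\le\frac{\tau T}{2\alpha\zeta}=o(\zeta T).
\label{eq:smallopt}
\end{equation}

Call a set \emph{exposed} if it ends with $v\le\zeta m$ calls, which revealed $y\ge p_0v-\alpha\zeta^2m$ failures.
For such a set, the log likelihood ratio of spoiled to unspoiled is
\[
-v\,\mathrm{KL}(p_0\|p_1)+(y-p_0v)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge-100\alpha\zeta^3m=-\tfrac14\log n .
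\]
Here we used $\mathrm{KL}(p_0\|p_1)\le(p_1-p_0)^2/\{p_1(1-p_1)\}\le75\alpha\zeta^2$, and that the log odds ratio lies in $[0,25\zeta]$.
An exposed set is therefore spoiled with posterior probability at least $n^{-1/2}/2$.
If it is spoiled, its number of errors has mean at least $(1+\zeta)\alpha m$ and variance at most $2\alpha m$.
Since $\alpha\zeta^2m\to\infty$, it is then violated with probability at least $1/2$.
By posterior independence, the probability of at least $n/4$ exposed sets and no violation is $o(1)$.

In an unspoiled set, list the labels in the order in which they are called, followed by the uncalled labels.
This list is i.i.d.\ $\mathrm{Bernoulli}(p_0)$.
By Kolmogorov's inequality, the probability that one of its first $\lfloor\zeta m\rfloor$ partial sums differs from its mean by more than $\alpha\zeta^2m$ is at most $1/(\alpha\zeta^3m)=o(1)$.
So with probability $1-o(1)$, at least $3n/4$ sets are unspoiled and have no such deviation.
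Each of them is either exposed or receives more than $\zeta m$ calls.
Validity now gives $\E|\cC|\ge(1-\gamma-o(1))\zeta T/2$.
Subtract \eqref{eq:smallopt}, use $\log n\ge\frac34\log T$, and choose an $L$ that attains at least the average.\qed

\subsection*{E.\quad Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\rho=2\{\kappa/(\alpha m)\}^{1/3}$, so that the claimed remainder is $25\rho T$.
If $\rho>1/10$, call every prompt.
Otherwise \eqref{eq:rho} holds and implies $2/\rho\le T$.
Hence $\log(2N/\rho)\le2\kappa T/m$, and $\Delta\le23\rho T+\frac74\rho T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Take $\rho=2\{\kappa/(\alpha^2m)\}^{1/4}$.
If $\rho>1/10$, call every prompt.
Otherwise \eqref{eq:rho} holds.
Let $\Pi$ contain the zero rule and rules of two further kinds.
A rule of the first kind equals $1$ on a union of at most $T/(\rho\alpha m)$ sets of the form $\{i\in A:s_i\ge\tau\}$, and equals $\rho$ elsewhere.
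A rule of the second kind is $\ind\{W\hat p_i\ge1\}$, where $\hat p_i$ is a nondecreasing function of $s_i$ with values in $\{j\rho\alpha:0\le j\le\lceil1/(\rho\alpha)\rceil\}$.
Then
\[
N\le1+(KT+1)^{T/(\rho\alpha m)}+(T+1)^{\lceil1/(\rho\alpha)\rceil}.
\]
It follows that $\log(2N/\rho)=O\{\kappa T/(\rho\alpha m)\}$ and $\Delta=O(\rho T)$, with universal constants.

For (a), start with an empty union.
While some $A$ has more than $(1+\rho)\alpha|A|$ failures outside the union, add $\{i\in A:s_i\ge\tau_A\}$ to it.
Each addition covers more than $\rho\alpha m$ new prompts, so there are at most $T/(\rho\alpha m)$ additions.
The resulting rule $\pi$ of the first kind has $\sum_i\pi_i\le|\cC^\star|+\rho T$.
It also has $\OPT_\alpha(\pi)=0$, because $(1-\rho)(1+\rho)\le1$.
Apply Theorem~\ref{thm:usage} to $\pi$ and to the zero rule.

For (b), put $p_i=\Prob(L_i=1)$ and $c_i=\Prob(i\in\cC')$.
The event $\{i\notin\cC'\}$ is determined by the competitor's seed and the labels other than $L_i$.
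Its validity therefore gives $\sum_{i\in A}(1-c_i)p_i\le(\alpha+\gamma)|A|$.
Define $c'_i$ by $1-c'_i=(1-c_i)\alpha/(\alpha+\gamma)$, and let $r_i=(1-c'_i)p_i$.
Then
\[
\sum_{i\in A}r_i\le\alpha|A|\quad\text{for all }A\in\fX,\qquad \sum_ic'_i\le\E|\cC'|+\gamma T/\alpha .
\]
Round each $p_i$ up to a multiple $\hat p_i$ of $\rho\alpha$.
The rule $q=\ind\{W\hat p_i\ge1\}$ belongs to $\cQ$ and minimizes $x+(1-x)W\hat p_i$ over $x\in[0,1]$.
Given the router's past and $i_t$, the label $L_{i_t}$ has mean $p_{i_t}$.
The conditional mean of $\psi_t(q)$ is thus at most $c'_{i_t}+W_t(r_{i_t}+\rho\alpha)$.
Average Lemmas~\ref{lem:master} and~\ref{lem:order} over $L$, taking $\beta=\alpha$ in the latter.
This gives $\E|\cC|\le\sum_ic'_i+\Delta$, as required.
\end{proof}

\end{document}
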